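# Timing Channel: Second-Order Rate Behind a Backlog

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the discrete-time single-server timing channel, with geometric service and no constraint on the arrival rate, when the queue starts with packets that the transmitter did not put there. Suppose that serving them takes a fraction $\alpha<1$ of the block length $n$, with fluctuations that converge in law on the scale $\sqrt n$. For each fixed error probability we determine the logarithm of the maximal code size up to $o(\sqrt n)$, with and without feedback. Feedback improves the $\sqrt n$ term exactly when the limiting fluctuation is not constant. For a known backlog proportional to $n$, the normal approximation fails without feedback. The dispersion is then the squared length of an explicit arc, and with feedback it is the squared length of the chord.

## I. Introduction

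The capacity of a queue with memoryless service was found by Anantharam and Verdú [1] in continuous time and by Bedekar and Azizoğlu [2] in discrete time. Feedback does not increase it. Riedl, Coleman and Singer [3] proved that a normal approximation is achievable in discrete time. Recently Feng, Gong and Zhang [4] established the normal approximation for the continuous-time queue, with a converse that also covers feedback.

In [4] the queue starts empty. In [3] the initial queue length is part of the input and is drawn from the equilibrium law. A transmitter that takes over a congested server has no such choice. *What does an inherited backlog cost, and how should transmission begin?*

To first order, one loses the time needed to clear the backlog. But this time is random even if the number of packets is known. Packets sent too early lengthen the initial busy period, during which the output says nothing about the message. Starting too late wastes slots.

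We solve this trade-off to second order for the discrete-time queue with unconstrained arrival rate, under the scaling assumption (2) below. The answer is the value of an isoperimetric problem in the plane. It is approached by codes that raise their arrival rate in steps, and the converse holds for all codes. In contrast with the empty queue, feedback strictly helps whenever the clearing time has nondegenerate fluctuations of order $\sqrt n$.

Feedback is known to improve the second-order rate of some memoryless channels by steering the variance of the information density [6]. Here it only tells the transmitter when to start. Our feedback formula resembles those for channels with state [7], and a different variational second-order rate arises under mean and variance cost constraints [8]. We use the likelihood calculus and Burke's theorem as in [1], [3], [5], and we separate atypical departure counts as in [4]. The new part is the analysis of the period in which the backlog runs out.

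## II. Basic Definitions and Conventions

- Logarithms are natural, $\bar x=1-x$ and $x^+=\max(x,0)$.
- $H$ is the binary entropy and $d(\cdot\|\cdot)$ the binary divergence.
- $\mathrm{Ber}_\lambda$ is the law of a word of i.i.d. Bernoulli$(\lambda)$ letters.
- $Z$ is standard normal, with distribution function $\Phi$ and density $\varphi$.
- The error probability $\epsilon$ lies in $(0,1)$, and $z_\epsilon=\Phi^{-1}(1-\epsilon)$.
- The information density is $i(\mathbf x,\mathbf y)=\log\big(P(\mathbf y|\mathbf x)/P(\mathbf y)\big)$.
- $O_P$ and $o_P$ denote orders in probability, and $\Rightarrow$ denotes convergence in law, as $n\to\infty$.

## III. System Description and Preliminaries

Fix a service rate $\mu\in(0,1)$. In slot $t=1,\dots,n$ the transmitter adds $x_t\in\{0,1\}$ packets to the queue. The slot is *busy* if $Q_{t-1}+x_t>0$ and *idle* otherwise. The output $Y_t$ is a fresh Bernoulli$(\mu)$ variable in a busy slot and is $0$ in an idle slot, and

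$$Q_t=Q_{t-1}+x_t-Y_t. \tag{1}$$

This is the queue of [3], with its length recorded after the departure.

The backlog $Q_0$ is independent of the message. Its law may depend on $n$ and is known to both terminals, but neither is told its value. Let $T$ be the time of the $Q_0$-th departure, with $T=0$ if $Q_0=0$ and with the queue run past $n$ if necessary. All slots up to $T$ are busy, so the law of $T$ does not depend on the input. **We assume throughout** that, for some integers $m=m_n\ge0$ and some real random variable $\xi$,

$$\frac mn\to\alpha\in[0,1),\qquad \xi_n:=\frac{T-m}{\sqrt n}\Rightarrow\xi. \tag{2}$$

The main example is a *known linear backlog*, where $0<\alpha<1$ and

$$Q_0=\lfloor\alpha\mu n\rfloor,\qquad m=\lfloor \alpha n\rfloor,\qquad \xi\sim\mathcal N(0,s^2),\qquad s^2=\alpha\bar\mu/\mu. \tag{3}$$

A queue left in equilibrium by earlier traffic of rate $\mu-n^{-1/2}$ has $m=0$ and exponential $\xi$. An empty queue has $m=\xi=0$.

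**Definition 1.** $N(n,\epsilon)$ is the largest size of a code of length $n$ in which every message is decoded from $Y_1,\dots,Y_n$ with error probability at most $\epsilon$, averaged over $Q_0$ and the service. $N_{\rm fb}(n,\epsilon)$ is the same quantity when $x_t$ may also depend on $Y_1,\dots,Y_{t-1}$.

For $\lambda\in[0,1]$ put

$$R(\lambda)=H(\lambda)-\frac\lambda\mu H(\mu),\qquad \lambda_*=\frac1{1+e^{H(\mu)/\mu}},\qquad C=R(\lambda_*). \tag{4}$$

The function $R$ is concave, vanishes at $0$ and $\mu$, and is maximal at $\lambda_*$. Its maximum $C$ is the capacity without backlog [2]. For $0<\lambda<1$,

$$R(a)=R(\lambda)+R'(\lambda)(a-\lambda)-d(a\|\lambda). \tag{5}$$

In particular $R(a)=C-d(a\|\lambda_*)$ and $d(\mu\|\lambda_*)=C$.

For an interval $I$ of slots, let $D_I$ count its departures and $B_I$ its busy slots. Then $M_I=D_I-\mu B_I$ is the increment over $I$ of a martingale with bounded steps. Put $b=\log(1/\bar\mu)$ and $\beta=b/\mu$. Given $Q_0$ and the input, the slots of $I$ contribute

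$$\Lambda_I=D_I\log\mu+(B_I-D_I)\log\bar\mu=-D_IH(\mu)/\mu+\beta M_I \tag{6}$$

to the log-likelihood of the output. Therefore

$$\Lambda_I-\log\mathrm{Ber}_\lambda(\mathbf Y_I)=|I|R(\lambda)+R'(\lambda)(D_I-\lambda|I|)+\beta M_I. \tag{7}$$

We write

$$V=\beta^2\bar\mu\lambda_*,\qquad v^2=(1-\alpha)V. \tag{8}$$

By (7), $V$ is the asymptotic variance of [3] at $\lambda=\lambda_*$.

The information carried per idle slot at arrival rate $\lambda<\mu$ is $G(\lambda)=R(\lambda)/(1-\lambda/\mu)$. By (5), $G'(\lambda)=\mu\,d(\mu\|\lambda)/(\mu-\lambda)^2$, so $G$ increases from $0$ to $-\mu R'(\mu)=b$. For $0<w\le1$ define $\lambda(w)\in(0,\lambda_*]$, $g$ and $\Gamma$ by

$$w\,d(\mu\|\lambda(w))=C,\qquad g(w)=G(\lambda(w)),\qquad \Gamma(w)=\int_0^wg, \tag{9}$$

and set $\lambda(0)=g(0)=0$. The function $g$ is continuous and strictly increasing. Put $g_*=g(1)$.

**Lemma 1.** *For $w\in[0,1]$ and $\lambda\in[0,\mu]$,*

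$$wR(\lambda)\le C\lambda/\mu+\Gamma(w)(1-\lambda/\mu), \tag{10}$$

*with equality at $\lambda=\lambda(w)$. Moreover $\Gamma(1)=C$.*

*Proof.* The case $\lambda=\mu$ is trivial. On $[0,\mu)$, the derivative of $wG(\lambda)-C\lambda/(\mu-\lambda)$ has the sign of $w\,d(\mu\|\lambda)-C$, so the maximum is at $\lambda(w)$. As a function of $w$, this maximum is convex, vanishes at $0$ and has subgradient $g(w)$. Hence it equals $\Gamma(w)$, which gives (10). Equality at $w=1$ gives $\Gamma(1)=C$. ∎

We need three standard tools.

**Theorem 1 (Burke's theorem [10], [3]).** *Let $0<\lambda<\mu$, $\rho=\lambda\bar\mu/(\bar\lambda\mu)$ and $\pi_\lambda(q)=(1-\rho)\rho^q$. Under i.i.d. Bernoulli$(\lambda)$ arrivals, $\pi_\lambda$ is invariant for (1), and the output of the queue started from $\pi_\lambda$ has law $\mathrm{Ber}_\lambda$.*

Consequently, a queue started from $q$ gives each output word $\mathbf y$ probability at most $\mathrm{Ber}_\lambda(\mathbf y)/\pi_\lambda(q)$.

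**Lemma 2 (Feinstein [11]).** *For any finite channel, input law and $\theta\in\mathbb R$, there is a code of maximal error at most $\epsilon$ and size at least $e^\theta\big(\epsilon-P(i(\mathbf X,\mathbf Y)\le\theta)\big)$.*

**Lemma 3 (cf. [12]).** *Let $\tilde P$ be a positive law on outputs and let $\tilde\imath=\Lambda_{[1,n]}-\log\tilde P(\mathbf Y)$. Every code of size $N$ and average error at most $\epsilon$, with or without feedback, has a message for which $P(\tilde\imath>\theta)\ge1-\epsilon-e^\theta/N$.*

*Proof.* Condition on $Q_0$ and sum over the disjoint decoding sets. This shows that, for a uniform message, correct decoding and $\tilde\imath\le\theta$ occur together with probability at most $e^\theta/N$. ∎

## IV. Finite-Length Scaling

Two independent fluctuations matter: the clearing time $\xi$ and the later service noise $vZ$. We will see that a codeword is described by a region $\{vZ\le k(\xi)\}$ in which it can be decoded. For continuous $k:\mathbb R\to\mathbb R$ define

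$$h_k(\gamma)=\sup_u\{\gamma u+k(u)\},\qquad W(k)=\int_0^1h_k(g(w))\,dw,\qquad S(k)=P(vZ\le k(\xi)). \tag{11}$$

Thus $W(k)$ is an average of the support function of the region, and $S(k)$ is its probability. Define $r$ and $r_{\rm fb}$ by

$$r(\epsilon)=\inf\{W(k):S(k)\ge1-\epsilon\},\qquad P\big(C\xi+vZ\le r_{\rm fb}(\epsilon)\big)=1-\epsilon. \tag{12}$$

Let $\mathcal K$ be the set of concave functions on $\mathbb R$ with slopes in $[-g_*,0]$.

**Lemma 4.** *The infimum $r(\epsilon)$ is finite and is attained in $\mathcal K$. A function $k\in\mathcal K$ with $W(k)<\infty$ attains it if and only if $S(k)=1-\epsilon$ and $k$ maximizes $S$ over $\{k_1\in\mathcal K:W(k_1)\le W(k)\}$.*

The proof is in Section V. The next theorem connects (12) with the queue.

**Theorem 2.** *Assume (2), and let $\theta_n=C(n-m)-r'\sqrt n$.*

*(a) If $r'<r(\epsilon)$, there are laws $\tilde P$ such that $\limsup P(\tilde\imath>\theta_n)<1-\epsilon$ for every sequence of codewords. If $r'<r_{\rm fb}(\epsilon)$, the same holds for every sequence of feedback strategies.*

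*(b) If $r'>r(\epsilon)$, there are input laws with $\limsup P(i(\mathbf X,\mathbf Y)\le\theta_n)<\epsilon$. If $r'>r_{\rm fb}(\epsilon)$, the same holds when the queue is preceded by a suitable fixed feedback rule.*

*Proof outline.* Sections VI and VII give the full proof. A codeword determines, to sufficient accuracy, the idle time for every value of $T$ at once. This yields a function $\ell(\xi)$ measuring the information lost, and (10) forces $W(-\ell)\le0$. Conversely, staircases of arrival rates realize enough convex piecewise linear functions $\ell$ with $W(-\ell)=0$.

We next evaluate the variational problem.

**Theorem 3.**

*(a) For every law of $\xi$ and every $\epsilon$, we have $r(\epsilon)\ge r_{\rm fb}(\epsilon)$, with equality if and only if $\xi$ is almost surely constant.*

*For the known linear backlog (3), $r_{\rm fb}(\epsilon)=z_\epsilon\sqrt{v^2+s^2C^2}$, and the following hold.*

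*(b) With*

$$\sigma=\int_0^1\sqrt{v^2+s^2g(w)^2}\,dw, \tag{13}$$

*we have $\sigma z_\epsilon\le r(\epsilon)\le\sigma\sqrt{2\log(1/\epsilon)}$. The function $r(\epsilon)$ is not affine in $z_\epsilon$.*

*(c) For $k\in\mathcal K$, let $F_k$ be the distribution function with density proportional to $\varphi(u/s)\varphi(k(u)/v)$. Then $k$ attains $r(\epsilon)$ for $\epsilon=1-S(k)$ if and only if*

$$k'(u)=-g(F_k(u))\quad\text{for all }u. \tag{14}$$

*In that case $r(\epsilon)=\int\big(k(u)-uk'(u)\big)\,dF_k(u)$.*

*(d) Let $\kappa=\int_0^1g(w)\Phi^{-1}(w)\,dw>0$. For fixed $\mu$ and $\epsilon$, as $\alpha\downarrow0$,*

$$r(\epsilon)=\sqrt V z_\epsilon+\kappa\sqrt{\alpha\bar\mu/\mu}+O(\alpha),\qquad r_{\rm fb}(\epsilon)=\sqrt Vz_\epsilon+O(\alpha).$$

*Proof outline.* Section VIII gives the full proof. Part (a) is Jensen's inequality, and (b) compares the region with half-planes and a disc. Equation (14) is a planar problem of Gaussian Minkowski type [9]. We treat it by the usual combination of a first variation and a concavity inequality. Part (d) follows by linearizing $S$.

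We can now state the coding theorem.

**Theorem 4.** *Under (2), for each fixed $\epsilon\in(0,1)$,*

$$\log N(n,\epsilon)=C(n-m)-r(\epsilon)\sqrt n+o(\sqrt n),$$

$$\log N_{\rm fb}(n,\epsilon)=C(n-m)-r_{\rm fb}(\epsilon)\sqrt n+o(\sqrt n).$$

*Both expansions also hold for average error probability.*

*Proof.* For $r'>r(\epsilon)$, Theorem 2(b) and Lemma 2 give $\log N\ge\theta_n-O(1)$. For $r'<r(\epsilon)$, apply Theorem 2(a) to the messages supplied by Lemma 3. Then $e^{\theta_n}/N$ is bounded away from zero for large $n$, so $\log N\le\theta_n+O(1)$. Let $r'\to r(\epsilon)$. The feedback case is identical. ∎

The dispersion in the sense of [13] is $\lim_{\epsilon\to0}r(\epsilon)^2/(2\log(1/\epsilon))$. For a known linear backlog it is therefore $\sigma^2$, the squared length of the arc

$$w\mapsto(vw,\ s\Gamma(w)),\qquad 0\le w\le1.$$

With feedback it is $v^2+s^2C^2$, the squared length of the chord of this arc. Part (d) shows that for a small backlog the two sources of noise add linearly without feedback, although they add in quadrature with it.

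Equation (14) describes a slow start. Once the transmitter has left enough slack to absorb a clearing time $m+u\sqrt n$, it should send at the rate $\lambda$ that solves

$$F_k(u)\,d(\mu\|\lambda)=C.$$

Here $F_k(u)$ is the probability that this slack suffices, conditioned on the borderline event $vZ-k(\xi)=0$. The codes of Section VII approximate this schedule.

As an example take $\mu=0.8$, so that $\lambda_*\approx0.349$, $C\approx0.429$ and $V\approx0.282$. The rates $0.05$, $0.1$, $0.2$ and $0.3$ are reached at $F_k\approx0.22$, $0.31$, $0.52$ and $0.80$. At $\alpha=1/2$, a coarse quadrature gives dispersion about $0.171$ without feedback, against $0.164$ with it.

## V. Proof of Lemma 4

The function $k(u)=a-g_*u^+$ has $W(k)=a$, and $S(k)\to1$ as $a\to\infty$. Hence $r(\epsilon)<\infty$.

If $W(k)<\infty$, then $\hat k(u)=\inf_{0\le\gamma\le g_*}\{h_k(\gamma)-\gamma u\}$ belongs to $\mathcal K$. It satisfies $\hat k\ge k$ and $h_{\hat k}=h_k$ on $[0,g_*]$. We may therefore take a minimizing sequence $k_j$ in $\mathcal K$.

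The values $k_j(0)\le W(k_j)$ are bounded above. They are bounded below because $S(k_j)\ge1-\epsilon$ and $k_j(u)\le k_j(0)+g_*|u|$. So a subsequence converges locally uniformly to some $k\in\mathcal K$, and $S(k)\ge1-\epsilon$. Since $h_k\le\liminf h_{k_j}$ and $h_{k_j}\ge k_j(0)$, Fatou's lemma gives $W(k)\le r(\epsilon)$.

Adding a constant to $k$ adds that constant to $W$, and changes $S$ continuously and strictly monotonically. A function with $S>1-\epsilon$ can thus be lowered and remain feasible, so it has $W>r(\epsilon)$. This proves the "only if" statement. If $W(k)>r(\epsilon)$, raising a minimizer gives a function with the same $W$ as $k$ and with $S>1-\epsilon$. This proves the "if" statement. ∎

## VI. Proof of Theorem 2(a)

Fix a sequence of codewords or feedback strategies.

**Step 1: the auxiliary law.** Put

$$\Delta=\lceil\sqrt n\log n\rceil,\quad L=\lceil n^{1/3}\rceil,\quad p=\lceil2\Delta/L\rceil,\quad t_i=(m-\Delta)^++iL\quad(0\le i\le p).$$

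Then $m+\Delta\le t_p\le m+2\Delta+L<n$ for large $n$. We work on the event $t_0\le T\le t_p$, whose probability tends to one.

Let $\tilde P$ be a product of the following laws. On $[1,t_0]$ use $\mathrm{Ber}_\mu$. On each block $(t_{i-1},t_i]$ and on the final segment $(t_p,n]$, choose the number of ones uniformly and then their positions uniformly.

The slots up to $t_0$ are busy and contribute zero to $\tilde\imath$. By (6) and $\binom{|I|}{D}\le e^{|I|H(D/|I|)}$, each of the other intervals $I$ contributes at most

$$|I|\,R(D_I/|I|)+\beta M_I+\log(n+1). \tag{15}$$

**Step 2: the final segment.** Put $n'=n-t_p$. Let the successive busy slots after $t_p$ use a fresh i.i.d. Bernoulli$(\mu)$ sequence $\omega_1,\omega_2,\dots$, and put $\Sigma_j=\sum_{l\le j}(\omega_l-\mu)$. If the segment has $B$ busy slots and $D=\mu B+\Sigma_B$ departures, then (15) equals

$$n'C-n'd(D/n'\|\lambda_*)+\beta\Sigma_B+\log(n+1).$$

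Let $B_0=\lfloor n'\lambda_*/\mu\rfloor$. Kolmogorov's inequality gives

$$\max_{j\le n}|\Sigma_j|=O_P(\sqrt n),\qquad \max_{|j-B_0|\le n^{4/5}}|\Sigma_j-\Sigma_{B_0}|=O_P(n^{2/5}).$$

Suppose $|B-B_0|>n^{4/5}$. Outside an event of vanishing probability, Pinsker's inequality then makes the divergence term at least a constant times $n^{3/5}$, which exceeds $\beta|\Sigma_B-\Sigma_{B_0}|$. So, whatever the value of $B$, the segment contributes at most

$$C(n-t_p)-v\sqrt n\,Z_n+o_P(\sqrt n),\qquad Z_n=-\frac{\beta\Sigma_{B_0}}{v\sqrt n}. \tag{16}$$

By (8), $Z_n\Rightarrow Z$. As $Z_n$ is independent of $\min(T,t_p)$, we have $(\xi_n,Z_n)\Rightarrow(\xi,Z)$ with independent components.

**Step 3: the blocks.** Let $M^*$ be the maximum of $|M_I|$ over intervals $I\subset(t_0,t_p]$. Doob's inequality gives $M^*=O_P(\sqrt\Delta)$. For $j\in[0,1]$ put $c(j)=R(\mu(1-j))$, so that

$$0\le c(j)\le\min(C,bj),\qquad c(1)=0.$$

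If block $i$ has $J_i$ idle slots, its departure count is within $M^*$ of $\mu(L-J_i)$.

From $|H(a)-H(a')|\le H(|a-a'|)$ we obtain, uniformly in $a,a'\in[0,1]$,

$$L\,|R(a)-R(a')|=O\big((1+L|a-a'|)\log n\big). \tag{17}$$

Also $p(1+M^*)\log n=O_P(n^{5/12}\log^{5/2}n)=o_P(\sqrt n)$. By (15) and (17), the blocks together contribute at most

$$\sum_{i=1}^pL\,c(J_i/L)+o_P(\sqrt n). \tag{18}$$

Blocks that end by time $T$ have $J_i=0$, so the sum is at most $C(t_p-T+L)$. Adding (16) gives

$$\tilde\imath\le C(n-m)-\sqrt n\,(C\xi_n+vZ_n)+o_P(\sqrt n).$$

This proves the feedback statement.

**Step 4: the loss function of a codeword.** From now on there is no feedback, so $A(t)=x_1+\dots+x_t$ is deterministic. Put

$$U(t)=\max_{0\le t'\le t}\{t'-A(t')/\mu\},$$

and let $J(t)$ count the idle slots up to $t$. For $T\le t\le t_p$ we have $Q_t=A(t)-D_{(T,t]}$, which can be written as

$$J(t)=t-A(t)/\mu-T+\big(Q_t+M_{(T,t]}\big)/\mu. \tag{19}$$

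It follows that

$$\big|J(t)-(U(t)-T)^+\big|\le M^*/\mu\qquad(t\le t_p). \tag{20}$$

For the lower bound on $J(t)$, apply (19) at each $t'\in[T,t]$, using $Q_{t'}\ge0$ and $J(t)\ge J(t')$. Times $t'<T$ do not affect $(U(t)-T)^+$. For the upper bound, apply (19) at the last idle slot up to $t$, if there is one. The queue is empty in that slot.

Put $a_+=(t_p-m)/\sqrt n$, which tends to infinity. Define $U_n$ on $(-\infty,a_+]$ by linear interpolation through the points

$$\Big(\frac{t_i-m}{\sqrt n},\ \frac{U(t_i)-m}{\sqrt n}\Big),\qquad 0\le i\le p,$$

with slope $1$ to the left of the first point. Then $0\le U_n'\le1$ and $U_n(a)\le a$. Define the deterministic function

$$\ell_n(u)=Ca_+-\int_{-\infty}^{a_+}c(U_n'(a))\,\mathbf 1\{U_n(a)\ge u\}\,da.$$

It is $b$-Lipschitz because $c(j)\le bj$.

By (20), a block with $U(t_{i-1})\ge T$ has $J_i=U(t_i)-U(t_{i-1})+O(M^*)$, and a block with $U(t_i)\le T$ has $J_i=O(M^*)$. At most one block is of neither kind, and its term in (18) is at most $LC$. Thus (16), (17) and (18) give

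$$\tilde\imath\le C(n-m)-\sqrt n\,\big(\ell_n(\xi_n)+vZ_n\big)+o_P(\sqrt n). \tag{21}$$

**Step 5: a constraint on the loss function.** Let $F$ be the distribution function of a law with finite support, whose extreme points are $u_-\le u_+$. We claim that for all large $n$,

$$\int\ell_n\,dF\ge\int_0^1g(w)F^{-1}(w)\,dw. \tag{22}$$

If $U_n(a_+)<u_+$, then $\ell_n\ge Ca_+-b(u_+-u_-)$ on the support, which suffices for large $n$.

Otherwise, let $a_-$ be the first point with $U_n(a_-)=u_-$. Then $a_-\ge u_-$. Inequality (10) reads $w\,c(j)\le C-(C-\Gamma(w))j$, and so

$$\begin{aligned}
\int\ell_n\,dF&=Ca_+-\int_{a_-}^{a_+}F(U_n)\,c(U_n')\,da\\
&\ge Ca_-+\int_{a_-}^{a_+}\big(C-\Gamma(F(U_n))\big)U_n'\,da\\
&\ge Cu_-+\int_{u_-}^{u_+}\big(C-\Gamma(F(u))\big)\,du.
\end{aligned}$$

Since $\Gamma(1)=C$, summation by parts turns the last line into $\int u\,d\Gamma(F(u))$. This is the right side of (22).

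**Step 6: passage to the limit.** Suppose that $P(\tilde\imath>\theta_n)$ converges along a subsequence to a limit of at least $1-\epsilon$. By (22), $\ell_n(0)\ge0$ for large $n$. By (21) and the Lipschitz bound, $\ell_n(0)$ is bounded above along the subsequence.

Pass to a further subsequence on which $\ell_n\to\ell$ locally uniformly, and put $k=r'-\ell$. Then (21) gives $S(k)\ge1-\epsilon$, and $\ell$ satisfies (22) for every finitely supported $F$.

For a finite set $E\subset\mathbb R$, let $u(w)$ be the least maximizer of $g(w)u-\ell(u)$ over $E$. Since $g$ increases, $u(w)$ is nondecreasing. It therefore agrees almost everywhere with the quantile function of a law on $E$, and (22) yields

$$\int_0^1\max_{u\in E}\{g(w)u-\ell(u)\}\,dw\le0.$$

Let $E$ increase to $\mathbb Q$. Monotone convergence gives $W(k)\le r'$, so $r'\ge r(\epsilon)$. This is the contrapositive of the assertion. ∎

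## VII. Proof of Theorem 2(b)

**Step 1: the input law.** Let $r'>r(\epsilon)$. Raising a minimizer slightly gives $k_0\in\mathcal K$ with $W(k_0)<r'$ and $S(k_0)>1-\epsilon$.

Interpolate $k_0$ linearly at finitely many points of the support of $\xi$, and continue with slope $0$ to the left and slope $-g_*$ to the right. The result belongs to $\mathcal K$ and lies below $k_0$. As the points become dense in the support, it converges there to $k_0$. We thus obtain a piecewise linear $k\in\mathcal K$ with

$$W(k)<r',\qquad S(k)>1-\epsilon.$$

Its corners $u_1<\dots<u_p$ lie in the support of $\xi$. In this section $p$ does not depend on $n$.

Let $-\gamma_i$ be the slope of $k$ just after $u_i$, so that $0=\gamma_0<\gamma_1<\dots<\gamma_p=g_*$. Put

$$w_i=g^{-1}(\gamma_i),\qquad\lambda_i=\lambda(w_i),\qquad j_i=1-\lambda_i/\mu,$$

$$a_1=u_1,\qquad a_{i+1}=a_i+(u_{i+1}-u_i)/j_i.$$

Choose integers $0\le t_1<\dots<t_{p+1}=n$ with $t_i=m+a_i\sqrt n+o(\sqrt n)$ for $i\le p$. We can take $t_1\ge0$ because $T\ge0$ and $u_1$ lies in the support of $\xi$. The input is zero up to $t_1$ and consists of independent Bernoulli$(\lambda_i)$ letters on $(t_i,t_{i+1}]$.

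**Step 2: the first empty queue.** Let $\tau$ be the first $t\ge t_1$ with $Q_t=0$. Let $\chi$ be the continuous function that equals $a_1$ on $(-\infty,u_1]$ and has slope $1/j_i$ on $(u_i,u_{i+1})$, where $u_{p+1}=\infty$. Then

$$\tau=m+\chi(\xi_n)\sqrt n+o_P(\sqrt n). \tag{23}$$

Indeed, if $T\le t_1$ then $\tau=t_1$. Otherwise no slot up to $\tau$ is idle. For $T\le t=m+a\sqrt n\le\tau$, identity (19) and the law of large numbers then give

$$Q_t/(\mu\sqrt n)=\xi_n-\chi^{-1}(a)+o_P(1)$$

uniformly for bounded $a$. Here $\chi^{-1}$ is the inverse of the restriction of $\chi$ to $[u_1,\infty)$. Its slope is at least $j_p>0$, and (23) follows.

On the event $\tau\le n$, whose probability tends to one, put $t_i'=\max(t_i,\tau)$ and $I_i=(t_i',t_{i+1}']$. After the stopping time $\tau$, the queue can be coupled below a stationary queue with arrival rate $\lambda_*$. Hence $Q_{t_i'}=O_P(1)$ for all $i\le p+1$.

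**Step 3: the information density.** Let $\Theta=(Q_0,\tau,Q_{t_1'},\dots,Q_{t_p'})$ if $\tau\le n$, and give $\Theta$ a dummy value otherwise. It takes at most $K=(n+1)^{p+2}+1$ values. The event $P(\Theta|\mathbf Y)<1/(nK)$ has probability at most $1/n$, so

$$\log P(\mathbf Y)\le\log P(\mathbf Y,\Theta)+O_P(\log n).$$

Up to $\tau$, either all slots are busy or there are no arrivals. Hence $\Lambda_{[1,\tau]}$ is a function of $(\mathbf Y,\Theta)$ alone. The Markov property at the times $t_i'$ and Theorem 1 give

$$P(\mathbf Y,\Theta)\le P(Q_0)\,e^{\Lambda_{[1,\tau]}}\prod_{i=1}^p\frac{\mathrm{Ber}_{\lambda_i}(\mathbf Y_{I_i})}{\pi_{\lambda_i}(Q_{t_i'})}.$$

On the other hand, $P(\mathbf Y|\mathbf X)\ge P(Q_0)e^{\Lambda_{[1,n]}}$. By (7),

$$i(\mathbf X,\mathbf Y)\ge\sum_{i=1}^p\Big[|I_i|R(\lambda_i)+R'(\lambda_i)\big(D_{I_i}-\lambda_i|I_i|\big)+\beta M_{I_i}\Big]-O_P(\log n).$$

Each $D_{I_i}$ differs from the number of arrivals in $I_i$ by $O_P(1)$. For $i<p$, the interval $I_i$ lies in a fixed interval of length $O(\sqrt n)$, so the last two terms in the bracket are $O_P(n^{1/4})$.

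For $i=p$ the middle term vanishes, and

$$B_{I_p}=(D_{I_p}-M_{I_p})/\mu=(1-\alpha)n\lambda_*/\mu+o_P(n).$$

Use a fresh service sequence after the stopping time $t_p'\ge T$. As in Section VI, Kolmogorov's inequality gives $\beta M_{I_p}=-v\sqrt nZ_n+o_P(\sqrt n)$, where $Z_n\Rightarrow Z$ is independent of $T$. Together with (23), this yields

$$i(\mathbf X,\mathbf Y)\ge C(n-m)-\sqrt n\,\big(\ell(\xi_n)+vZ_n\big)-o_P(\sqrt n). \tag{24}$$

Here $\ell$ is continuous, is constant up to $u_1$, has slope $R(\lambda_i)/j_i=\gamma_i$ on $(u_i,u_{i+1})$, and satisfies $\ell(u_p)=Ca_p$.

**Step 4: identifying the loss.** The slopes of $k$ and $\ell$ cancel, so $k+\ell$ is the constant $k(u_p)+Ca_p$. For $w\in(w_{i-1},w_i)$, the supremum defining $h_k(g(w))$ is attained at $u_i$. Summation by parts gives

$$W(k)=k(u_p)+Cu_p+\sum_{i<p}(u_{i+1}-u_i)\big(w_i\gamma_i-\Gamma(w_i)\big).$$

Equality in (10) says that $w_i\gamma_i-\Gamma(w_i)=C(1/j_i-1)$. Since $a_1=u_1$, the sum equals $C(a_p-u_p)$. Therefore $\ell=W(k)-k$, and (24) gives

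$$\limsup P\big(i(\mathbf X,\mathbf Y)\le\theta_n\big)\le1-S(k)<\epsilon.$$

**Step 5: feedback.** Let $L=\lceil n^{1/3}\rceil$. Suppress all arrivals up to and including the first slot $\zeta$ that completes a run of $L$ slots without a departure. This rule defines a channel from $\mathbf x$ to $\mathbf y$, and its codes are feedback codes for the queue.

Outside an event of probability at most $P(T+L>n)+n\bar\mu^L\to0$, we have $\zeta=T+L\le n$ and $Q_\zeta=0$. Use input law $\mathrm{Ber}_{\lambda_*}$. Repeat Step 3 with $\tau=\zeta$ and the single interval $(\zeta,n]$, giving $\Theta$ its dummy value on the exceptional event. The result is (24) with $\ell(u)=Cu$, which proves the feedback statement. ∎

## VIII. Proof of Theorem 3

**(a)** Let $k$ be a minimizer. The convex function $h=h_k$ is finite on $(0,g_*)$, and $\int_0^1g=C$. Jensen's inequality gives $r(\epsilon)\ge h(C)$. Since $k(u)\le h(C)-Cu$ and $S(k)=1-\epsilon$, we also have $h(C)\ge r_{\rm fb}(\epsilon)$.

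Suppose both inequalities are equalities. Because $g$ is continuous and strictly increasing, $h$ must then be affine on $(0,g_*)$, say with slope $u_0$. For every $\gamma$ in this interval,

$$k(u)\le h(\gamma)-\gamma u=r_{\rm fb}(\epsilon)-Cu+(\gamma-C)(u_0-u).$$

Hence $k(u)<r_{\rm fb}(\epsilon)-Cu$ for $u\ne u_0$. Now $S(k)=1-\epsilon$ forces $\xi=u_0$ almost surely.

Conversely, if $\xi=u_0$ almost surely, then $k(u)=vz_\epsilon-g_*(u-u_0)^+$ is feasible and has $W(k)=Cu_0+vz_\epsilon=r_{\rm fb}(\epsilon)$.

**(b)** For feasible $k$ we have $P(\gamma\xi+vZ\le h_k(\gamma))\ge1-\epsilon$, so $h_k(\gamma)\ge z_\epsilon\sqrt{v^2+s^2\gamma^2}$. Integrating gives the lower bound.

For the upper bound put $\varrho=\sqrt{2\log(1/\epsilon)}$ and

$$k(u)=\min_{0\le\gamma\le g_*}\Big\{\varrho\sqrt{v^2+s^2\gamma^2}-\gamma u\Big\}.$$

Then $W(k)\le\varrho\sigma$. By the Cauchy–Schwarz inequality, $vZ\le k(\xi)$ whenever $(\xi/s)^2+Z^2\le\varrho^2$. This event has probability $1-\epsilon$.

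Since $\varrho-z_\epsilon\to0$ as $\epsilon\to0$, the two bounds give $r(\epsilon)-\sigma z_\epsilon\to0$. If $r$ were affine in $z_\epsilon$, it would therefore equal $\sigma z_\epsilon$. But (a) gives $r(1/2)>0$.

**(c)** Let $F$ have a positive density and a finite mean. Substituting $w=F(u)$ in (11) shows that, for $k\in\mathcal K$,

$$W(k)\ge\int\big(u\,g(F(u))+k(u)\big)\,dF(u). \tag{25}$$

Equality holds exactly when $-g(F(u))$ is a supergradient of $k$ at almost every $u$. By continuity, this means $k'=-g(F)$ everywhere. This proves the formula for $r(\epsilon)$ once (14) is established.

Now take $F=F_k$. For continuous $\delta$ of at most linear growth, differentiation under the expectation gives

$$\frac d{dt}S(k+t\delta)\Big|_{t=0}=c_k\int\delta\,dF,\qquad c_k=\frac1v\,\mathbb E\,\varphi\big(k(\xi)/v\big)>0. \tag{26}$$

Suppose that $k$ is a minimizer. Choose $\tilde k\in\mathcal K$ with $\tilde k'=-g(F)$, and fix its additive constant so that $W(\tilde k)=W(k)$. The functional $W$ is convex, so Lemma 4 and (26) give $\int(\tilde k-k)\,dF\le0$. Hence

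$$W(k)=W(\tilde k)=\int\big(u\,g(F)+\tilde k\big)\,dF\le\int\big(u\,g(F)+k\big)\,dF.$$

Thus (25) is an equality, which is (14).

Conversely, suppose that (14) holds, so that $W(k)<\infty$. Let $k_1\in\mathcal K$ satisfy $W(k_1)\le W(k)$. Let $\nu$ be the law of $(\xi,vZ)$, let $E_0=\{(u,z):z\le k(u)\}$, and let $E_1$ be any nonempty compact convex subset of $\{z\le k_1(u)\}$. Put

$$h_1(\gamma)=\max_{(u,z)\in E_1}(\gamma u+z),\qquad \delta(u)=(h_1-h_k)\big(g(F(u))\big).$$

By (14), $h_k(g(F(u)))=u\,g(F(u))+k(u)$. So $\delta$ has at most linear growth, and

$$\int\delta\,dF\le W(k_1)-W(k)\le0.$$

Take a point $(u,z)$ of the Minkowski combination $E_t=(1-t)E_0+tE_1$, where $0<t<1$. With $\gamma=g(F(u))$ it satisfies $\gamma u+z\le(1-t)h_k(\gamma)+th_1(\gamma)$, that is, $z\le k(u)+t\delta(u)$. The log-concavity of Gaussian measure [14] and (26) now give

$$\nu(E_0)^{1-t}\nu(E_1)^t\le\nu(E_t)\le S(k+t\delta)\le\nu(E_0)+o(t).$$

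Letting $t\downarrow0$ shows that $\nu(E_1)\le\nu(E_0)$. Exhausting $\{z\le k_1(u)\}$ by such sets gives $S(k_1)\le S(k)$. By Lemma 4, $k$ is a minimizer.

**(d)** Every $k\in\mathcal K$ has $\operatorname{Var}k(\xi)\le g_*^2s^2$. By Taylor's formula, $S(k)=\Phi(\mathbb E k(\xi)/v)+O(s^2)$ uniformly in $k$. Hence $S(k)=1-\epsilon$ implies $\mathbb Ek(\xi)=vz_\epsilon+O(s^2)$.

With $F(u)=\Phi(u/s)$, inequality (25) reads $W(k)\ge\kappa s+\mathbb Ek(\xi)$. Equality holds if $k'=-g(F)$, and such a function can be shifted to satisfy $S(k)=1-\epsilon$. Therefore

$$r(\epsilon)=vz_\epsilon+\kappa s+O(s^2).$$

Substituting $s^2=\alpha\bar\mu/\mu$ and $v=\sqrt V+O(\alpha)$ here and in $r_{\rm fb}(\epsilon)=z_\epsilon\sqrt{v^2+s^2C^2}$ gives both expansions. Finally, $\kappa>0$ because $g$ is strictly increasing and $\Phi^{-1}$ is odd about $1/2$. ∎
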